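# Optimal Equivalence Testing and Stopping for Sampling-Based Learning of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based learning of Markov decision processes approximates equivalence queries by testing and stops on a heuristic. We determine how many tests these steps need in order to guarantee accuracy $\varepsilon$ in the discounted bisimilarity distance when the number of states is unknown. For $k$ inputs, at most $m$ successors per state and input, and discount factor $\lambda$, the worst-case number is $\varepsilon^{-\kappa}$ up to logarithmic factors. Here $\kappa=\max\{2,\ln b/\ln(1/\lambda)\}$, and the base $b$ is $k$ for $m\le k$, $m$ for $k\le m\le k^2$, and $k\sqrt m$ for $m\ge k^2$.

The lower bound holds against fully adaptive testers. The upper bound is attained by drawing deterministic schedulers at random and repeating each of them. Choosing fresh random inputs in every test is provably worse: it replaces $m$ by $km$, which can square the cost. The same exponents govern the stopping time of probably approximately correct learners.

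## 1 Introduction

A learned model supports verification only if something is known about its error. In active automata learning [2], this knowledge comes from equivalence queries, which have to be implemented by testing the system under learning (SUL). For non-probabilistic machines with $k$ inputs, their price is classical: each extra state that the SUL may have multiplies the number of tests by $k$ [6,18].

Tappler et al. [16] extended $L^*$ to deterministic labelled Markov decision processes (MDPs). Their sampling-based algorithm $L^*_{\mathrm{MDP}}$ assumes no bound on the number of states. It answers equivalence queries by randomised testing, uses a heuristic stopping rule, and is evaluated in the discounted bisimilarity distance. They argue convergence in the limit and leave probably approximately correct (PAC) learning to future work. This raises two questions. How many tests does a reliable equivalence query need, and how early can any learner safely stop?

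Here, we answer both questions in that model and that distance. With discount factor $\lambda$, faults matter down to depth $h\approx\ln(1/\varepsilon)/\ln(1/\lambda)$, and we look for the factor by which each level multiplies the cost. Suppose that each input has at most $m$ possible outcomes. Known lower-bound constructions give the factors $k$ and $\sqrt m$, while known distribution testers applied to uniformly random traces achieve $\min\{km,k^{3/2}m^{1/2}\}$. We show that the true factor and the resulting exponent are

$$
b(m)=\begin{cases}k&\text{if } m\le k,\\ m&\text{if } k\le m\le k^2,\\ k\sqrt m&\text{if } m\ge k^2,\end{cases}
\qquad
\kappa(m)=\max\Bigl\{2,\ \frac{\ln b(m)}{\ln(1/\lambda)}\Bigr\}.
\tag{1}
$$

Our contributions are the following.

- Every hypothesis can be checked with $\tilde O(\varepsilon^{-\kappa(m)})$ tests (Theorem 1). Thus, for $m\le k$, probabilistic outputs leave the base at its classical value $k$.
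- No adaptive tester does better in the worst case. The bound is tight for every single probabilistic hypothesis that has $m\le k$ or whose transition probabilities all equal $1/m$ (Theorem 2).
- For uniformly random inputs, the worst-case exponent is $\kappa(km)$ (Theorem 2 and Remark 1). This is the sampling regime of the convergence analysis in [16] and of its passive baseline.
- The same bounds hold for the stopping time of PAC learners that know nothing about the SUL beyond its alphabets (Theorem 3).

Section 2 introduces the model. Section 3 presents the tester and Sect. 4 the lower bounds. Section 5 transfers both to learning. We give examples in Sect. 6, discuss related work in Sect. 7 and conclude in Sect. 8.

## 2 Preliminaries

**Notation.** For distributions $p,q$ on a finite set, we use

$$
\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad
\mathrm{hel}^2(p,q)=\tfrac12\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2,\qquad
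\chi^2(p,q)=\sum_x\frac{(p(x)-q(x))^2}{q(x)}.
$$

The last is infinite if $p$ has mass outside the support of $q$. We write $x_+=\max\{x,0\}$. The alphabets and $\lambda\in(0,1)$ are fixed, and $\varepsilon$ tends to $0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\ln(1/\varepsilon)$. We use (1) for all real arguments $x\ge1$. Equivalently, $b(x)=\max\{k,\min\{x,k\sqrt x\}\}$.

**Markov Decision Processes.** A labelled MDP has finitely many states, an initial state, $k\ge2$ inputs and at least two outputs. Each state carries an output as its label, and each state and input determine a distribution over successor states. The MDP is *deterministic* if the possible successors for a given state and input have distinct labels. All MDPs below are deterministic, with all states reachable. When comparing two MDPs, we assume that they have the same initial output, since one reset checks this.

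A *trace* of length $h$ is a sequence $t=i_1o_1\cdots i_ho_h$ of inputs and outputs. For an MDP $\mathcal M$, let $M(t\cdot i)$ be the distribution of the output that follows $t$ and the input $i$. Let $P_M(t)$ be the product of the output probabilities along $t$. The trace is *observable* if $P_M(t)>0$, and it then leads to a unique state.

The *branching degree* $m$ of an MDP is the largest number of successors for a state and an input. We denote its largest transition probability by $1/\mu$, so that $1\le\mu\le m$.

A *scheduler* $\sigma$ maps traces to inputs. A trace *follows* $\sigma$ if each of its inputs is the value of $\sigma$ on the preceding prefix. The restriction of $P_M$ to the traces of length $h$ that follow $\sigma$ is a distribution $P_M^{\sigma,h}$. A *random scheduler* chooses all values $\sigma(t)$ independently and uniformly. Once drawn, it is a fixed function and can be executed repeatedly.

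**Distances.** The discounted bisimilarity distance [4], adapted to labels as in [16], is the pseudometric $d_\lambda$ on states defined by the following fixed-point equation. States with different labels have distance $1$. For equal labels,

$$d_\lambda(q,q')=\lambda\max_i\min_\omega\sum_{r,r'}\omega(r,r')\,d_\lambda(r,r'),$$

where $\omega$ ranges over the couplings of the two successor distributions under $i$. The distance of two MDPs is that of their initial states. We also use the bounded-horizon distance

$$D_h(\mathcal H,\mathcal M)=\max_\sigma \mathrm{TV}\bigl(P_H^{\sigma,h},P_M^{\sigma,h}\bigr).$$

**Lemma 1.** *We have $\ \sup_{h\ge1}\lambda^hD_h\le d_\lambda\le2\sum_{h\ge1}\lambda^hD_h$.*

*Proof.* By determinism, each output $o$ gives at most one pair of equally labelled successors. All other pairs have the maximal distance $1$. An optimal coupling therefore gives the pair for $o$ the smaller of the two probabilities of $o$. Let $W(t)$ be the product of these minima along $t$. Unfolding the fixed-point equation gives

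$$
d_\lambda=\max_\sigma\sum_{h\ge1}\lambda^he_h^\sigma,\qquad
e^\sigma_h=\sum_{t}W(t)\,\mathrm{TV}\bigl(H(t\cdot\sigma(t)),M(t\cdot\sigma(t))\bigr),
$$

where $t$ ranges over the traces of length $h-1$ that follow $\sigma$ and are observable in both MDPs.

The term $e_h^\sigma$ is the probability that the coupled runs first differ in step $h$. Hence $e_1^\sigma+\dots+e_h^\sigma\ge\mathrm{TV}(P_H^{\sigma,h},P_M^{\sigma,h})$, which gives the first inequality.

For distributions $p,p'$ and numbers $a,a'\ge0$,

$$a\|p-p'\|_1\le\|ap-a'p'\|_1+|a-a'|\le2\|ap-a'p'\|_1 .$$

Taking $a=P_H(t)\ge W(t)$ and $a'=P_M(t)$ and summing over $t$ yields $e_h^\sigma\le2D_h$. ∎

**Testing.** A *test* is a reset of the SUL followed by a sequence of steps, each of which supplies an input and returns an output. A tester may use randomness and all earlier observations to choose inputs and to end tests. Its *transcript* records the tests it has performed.

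**Definition 1 (Equivalence Tester).** An *$\varepsilon$-tester* for a hypothesis $\mathcal H$ accepts with probability at least $2/3$ if the SUL is $\mathcal H$. It rejects with probability at least $2/3$ if the SUL is any MDP $\mathcal M$ with $d_\lambda(\mathcal H,\mathcal M)>\varepsilon$. Its cost is the largest number of tests it performs.

**Definition 2 (Fresh Randomness).** Let $1\le g\le k$. A tester is *$g$-random* if, whenever it makes a step, each input has probability at most $1/g$ conditional on the entire transcript so far.

Every tester is $1$-random, and testing with independent uniform inputs is $k$-random. The test generator for equivalence queries in [16] uses a uniform input with probability $p_{\rm rand}$ in each step. It is $g$-random for $1/g=1-p_{\rm rand}+p_{\rm rand}/k$.

**Statistical Tools.** Besides the Chernoff and Hoeffding bounds, we use two known facts.

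**Fact 1** ([8, Theorem 1]). *Let $q$ be a known distribution on $n$ points. With $O(\sqrt n/\theta)$ samples from $p$, one can distinguish $\chi^2(p,q)\le\theta/2$ from $\mathrm{hel}^2(p,q)\ge\theta$ with probability $2/3$.* Repetition reduces the error probability to $\gamma$ at a further factor $O(\ln(1/\gamma))$.

**Fact 2** (Martingale Tail Bounds).

1. *If each of $N$ successive events has conditional probability at most $u$ given the past, then more than $2Nu+\Lambda$ of them occur with probability at most $e^{-\Lambda}$.*
2. *If the increments of a martingale are bounded in absolute value by predictable quantities $c_s$, and $\sum_s c_s^2\le V$ always holds, then it ever moves more than $\rho$ from its start with probability at most $2e^{-\rho^2/(2V)}$.*

Part 1 follows from Markov's inequality applied to the exponential of the count. Part 2 is the maximal Azuma–Hoeffding inequality.

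## 3 Equivalence Testing with Repeated Schedulers

This section presents the tester. For use in Sect. 5, it must also accept systems that are very close to the hypothesis.

**Theorem 1 (Upper Bound).** *Let $\mathcal H$ have branching degree $m$ and let $0<\gamma\le1/3$. There are $h^*=O(\ln(1/\varepsilon))$, $\tau=\Omega(\varepsilon^{\kappa(m)}/\ln^2(1/\varepsilon))$ and a tester that performs*

$$\varepsilon^{-\kappa(m)}\bigl(\ln\tfrac1{\varepsilon\gamma}\bigr)^{O(1)}$$

*tests of length at most $h^*$. On every SUL $\mathcal M$, with probability at least $1-\gamma$,*

1. *it rejects if $d_\lambda(\mathcal H,\mathcal M)>\varepsilon$, and*
2. *it accepts if $\chi^2(P_M^{\sigma,h},P_H^{\sigma,h})\le\tau$ for all $\sigma$ and all $h\le h^*$.*

*The constants depend only on $k$, $m$ and $\lambda$.*

**Proof Structure.** A fault is witnessed by an unknown scheduler $\pi$. A random scheduler shares only a small part of the traces of $\pi$, but repeating it concentrates the samples on a set of at most $m^h$ traces. We first bound the probability that this set meets the faulty traces. We then treat one depth $h$, and finally combine the depths.

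**Lemma 2.** *Let $A$ be a non-empty set of traces of length $h$ that are observable in $\mathcal H$ and follow a common scheduler $\pi$. With probability at least*

$$\frac{|A|}{hm\max\{k,m\}^h},$$

*some trace in $A$ follows a random scheduler $\sigma$.*

*Proof.* Let $X$ count the traces in $A$ that follow $\sigma$. Then $\mathbb EX=|A|k^{-h}$.

Two distinct traces in $A$ first differ in an output, say the $r$-th. For equal traces, put $r=h$. Together the two traces prescribe $2h-r$ values of $\sigma$, so both follow $\sigma$ with probability $k^{r-2h}$. Given one trace and $r$, there are at most $m^{h-r+1}$ choices for the other. Thus

$$\mathbb EX^2\le|A|k^{-2h}\sum_{r=1}^hk^rm^{h-r+1}\le|A|k^{-2h}\,hm\max\{k,m\}^h .$$

The claim follows from $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Lemma 3 (Fixed Depth).** *Let $h\ge1$, $0<\eta\le1$, $b=b(m)$ and $\ell=h+\ln(1/(\eta\gamma))$. There is a tester that performs $O(\ell^5b^h/\eta^2)$ tests of length $h$. With probability at least $1-\gamma$, it rejects if $D_h\ge\eta$, and it accepts if $\chi^2(P_M^{\sigma,h},P_H^{\sigma,h})\le\eta^2/(32b^h)$ for all $\sigma$.*

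*Proof.* For a trace $t$ of length $h$ that is observable in $\mathcal H$, let

$$y(t)=\frac{(P_H(t)-P_M(t))_+^2}{P_H(t)}.$$

Let $Y(\sigma)$ be the sum of $y(t)$ over those of these traces that follow $\sigma$. There are at most $m^h$ of them, and $Y(\sigma)\le1$. If $D_h\ge\eta$ is attained by $\pi$, the Cauchy–Schwarz inequality gives

$$Y(\pi)\ge\Bigl(\sum_{t\text{ follows }\pi}(P_H(t)-P_M(t))_+\Bigr)^2\ge\eta^2 .$$

We distinguish two cases, each with a base threshold $a\ge\eta^2/b^h$. In both, we use the thresholds $\theta_j=2^{j-1}a$ for all $j\ge0$ with $\theta_j\le1$. Their number is $J=O(\ell)$, and the intervals $[\theta_j,2\theta_j)$ cover $[a/2,1]$. For every $j$, the tester draws $K_j$ random schedulers and runs a check on each of them. It rejects if any check does. There are $e^{O(\ell)}$ checks, and we will make their error probabilities sum to at most $\gamma/2$.

*Case 1: $m>k^2$, so $b=k\sqrt m$.* Put $a=\eta^2/k^h$. Suppose that $D_h\ge\eta$. A random scheduler satisfies $\mathbb EY(\sigma)\ge k^{-h}Y(\pi)\ge a$. Values below $a/2$ contribute at most half of $a$, so for some $j$,

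$$\mathbb P\bigl(Y(\sigma)\ge\theta_j\bigr)\ge\frac a{4J\theta_j}.$$

With $K_j=\lceil4J\theta_ja^{-1}\ln(2/\gamma)\rceil$, such a scheduler is drawn with probability at least $1-\gamma/2$.

The check executes $\sigma$ repeatedly and merges all traces that are not observable in $\mathcal H$ into one symbol. It then applies Fact 1 with $\theta=\theta_j/8$ on at most $m^h+1$ symbols. This takes $O(\ell m^{h/2}/\theta_j)$ tests.

Since $(\sqrt q-\sqrt p)^2\ge(q-p)^2/(4q)$ for $p\le q$, the squared Hellinger distance is at least $Y(\sigma)/8$. So the check rejects if $Y(\sigma)\ge\theta_j$. It accepts if $\chi^2\le a/32\le\theta_j/16$. The total number of tests is $O(\ell^4m^{h/2}/a)=O(\ell^4b^h/\eta^2)$.

*Case 2: $m\le k^2$, so $b=\max\{k,m\}$.* Put $a=\eta^2/m^h$. Suppose that $D_h\ge\eta$. Traces with $y(t)<a/2$ contribute at most $\eta^2/2$ to $Y(\pi)$. Hence, for some $j$, at least $\eta^2/(4J\theta_j)$ traces follow $\pi$ and satisfy $y(t)\ge\theta_j$. We take

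$$K_j=\bigl\lceil4Jhm\,b^h\theta_j\eta^{-2}\ln(2/\gamma)\bigr\rceil .$$

By Lemma 2, with probability at least $1-\gamma/2$, one of these traces follows one of the $K_j$ schedulers.

The check executes $\sigma$ exactly $n_j=\lceil C\ell/\theta_j\rceil$ times, for a large constant $C$. It rejects if some trace $t$ that follows $\sigma$ and is observable in $\mathcal H$ has relative frequency at most

$$P_H(t)-\tfrac12\sqrt{\theta_jP_H(t)} .$$

If $y(t)\ge\theta_j$, then $P_M(t)\le P_H(t)-\sqrt{\theta_jP_H(t)}$. By the Chernoff bound, the check then rejects except with probability $e^{-n_j\theta_j/8}$. If instead $\chi^2\le a/32\le\theta_j/16$, then $P_M(t)\ge P_H(t)-\frac14\sqrt{\theta_jP_H(t)}$ for every $t$. Each of the at most $m^h$ traces then causes rejection with probability at most $e^{-n_j\theta_j/32}$.

For large $C$, all these probabilities sum to at most $\gamma/2$. The total number of tests is $\sum_jK_jn_j=O(\ell^5b^h/\eta^2)$. ∎

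*Proof of Theorem 1.* Let $h^*\ge1$ be minimal with $\lambda^{h^*+1}/(1-\lambda)\le\varepsilon/4$, so that $\lambda^{h^*}=\Theta(\varepsilon)$. If $d_\lambda>\varepsilon$, Lemma 1 gives $\sum_{h\le h^*}\lambda^hD_h>\varepsilon/4$. Hence some $h\le h^*$ satisfies

$$D_h>\eta_h:=\frac{\varepsilon\lambda^{-h}}{4h^*}.$$

We apply Lemma 3 with error probability $\gamma/h^*$ to every $h\le h^*$ with $\eta_h\le1$, and reject if any run rejects. The quantity $b^h/\eta_h^2=16(h^*)^2(b\lambda^2)^h/\varepsilon^2$ is monotone in $h$. It is therefore bounded by

$$O\bigl((h^*)^2(\varepsilon^{-2}+b^{h^*})\bigr)=O\bigl(\varepsilon^{-\kappa(m)}\ln^2(1/\varepsilon)\bigr).$$

This gives both the number of tests and the tolerance $\tau$. ∎

*Remark 1.* Independent uniform inputs achieve the exponent $\kappa(km)$. Under such inputs, $\mathcal H$ has at most $(km)^h$ traces of length $h$, and $y(t)$ becomes $k^{-h}y(t)$. If $D_h\ge\eta$, these values sum to at least $\eta^2/k^h$, and the largest is at least $\eta^2/(km)^h$. A single check as in Case 1 or Case 2 then needs $(k\sqrt{km})^h/\eta^2$ or $(km)^h/\eta^2$ tests, respectively, up to factors polynomial in $\ell$.

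## 4 Lower Bounds for Equivalence Testing

The following bounds apply to each hypothesis separately, with constants that may depend on it.

**Theorem 2 (Lower Bound).** *Let $\mathcal H$ have branching degree $m\ge2$ and largest transition probability $1/\mu$.*

1. *Every $\varepsilon$-tester for $\mathcal H$ has cost $\tilde\Omega(\varepsilon^{-\kappa(\mu)})$.*
2. *If $\mu>1$, every $g$-random $\varepsilon$-tester for $\mathcal H$ has cost $\tilde\Omega(\varepsilon^{-\kappa(g\mu)})$.*

*Both statements hold even if the SUL is known to have branching degree at most $m$.*

Since $b$ is constant on $[1,k]$, Theorems 1 and 2 combine as follows.

**Corollary 1.** *If $2\le m\le k$, or if $\mu=m\ge2$, the optimal cost of an $\varepsilon$-tester for $\mathcal H$ is $\tilde\Theta(\varepsilon^{-\kappa(m)})$.*

**Proof Structure.** An $\varepsilon$-tester must produce transcript distributions at total variation distance at least $1/3$ on $\mathcal H$ and on any mixture of MDPs that are more than $\varepsilon$ away. Two standard constructions give the exponent $2$ and the base $k$. The main construction hides a random scheduler whose traces all end in a small bias of random sign. The first visit to such a trace reveals nothing, and a repeated visit is informative only if the hidden scheduler happens to produce the trace.

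**Perturbations.** Let $p$ be the smallest positive transition probability of $\mathcal H$. Whenever $H(t\cdot i)$ has at least two possible outputs, we fix two of them, $o_1$ and $o_2$, and define

$$\varphi_{t\cdot i}(o_1)=\frac p{H(t\cdot i)(o_1)},\qquad \varphi_{t\cdot i}(o_2)=-\frac p{H(t\cdot i)(o_2)},\qquad\varphi_{t\cdot i}(o)=0\ \text{ otherwise}.$$

This function has mean zero under $H(t\cdot i)$ and is bounded by $1$ in absolute value. For $0<\eta\le1/2$, multiplying $H(t\cdot i)$ by $1\pm\eta\varphi_{t\cdot i}$ gives a distribution with the same support, at total variation distance $\eta p$.

Changing output distributions after finitely many traces yields a finite deterministic MDP. To construct it, we unfold $\mathcal H$ along these traces and let all other transitions enter a copy of $\mathcal H$.

**Lemma 4.** *Every $\varepsilon$-tester for $\mathcal H$ has cost $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-\ln k/\ln(1/\lambda)})$.*

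*Proof.* Fix an observable $t$ and an input $i$ with at least two possible outputs, and multiply only $H(t\cdot i)$ by $1+\eta\varphi_{t\cdot i}$. By Lemma 1, the result has distance at least $\lambda^{|t|+1}P_H(t)\eta p$ from $\mathcal H$. This exceeds $\varepsilon$ for some $\eta=O(\varepsilon)$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, each test adds at most $\eta^2$ to the Kullback–Leibler divergence of the transcripts. Pinsker's inequality gives the first bound.

For a word $w$ of $h$ inputs, let $\mathcal M_w$ differ from $\mathcal H$ in step $h+1$ of the tests whose inputs begin with $w$. In that step, it produces with certainty an output that has probability at most $1/2$ in $\mathcal H$, and it enters an absorbing state. Its distance from $\mathcal H$ is at least $\lambda^{h+1}/2$.

A tester of cost $N$ tries at most $N$ words. So on $\mathcal H$, it tries some fixed $w$ with probability at most $Nk^{-h}$. Until it does so, it cannot distinguish $\mathcal M_w$ from $\mathcal H$. Thus $N\ge k^h/3$ whenever $\lambda^{h+1}/2>\varepsilon$. ∎

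**Hidden Schedulers.** Now assume that $\mu>1$, so that every input has at least two possible outputs in every state. Fix $h\ge1$ and put

$$
\nu=g\mu,\quad\beta=\min\{\nu,k\sqrt\nu\},\quad\Lambda=\ln\bigl(200(km)^h\bigr),\quad\rho=\frac1{20mh},\quad\eta=\frac{\sqrt{\rho/30}}{\Lambda}.
$$

Note that $\eta=\Theta(h^{-3/2})$ and $\eta<1/2$.

We call the observable traces of length at most $h$ *nodes*, and those of length $h$ *leaves*. There are at most $2(km)^h=e^\Lambda/100$ nodes. Let $\pi$ be a scheduler and let $\xi$ assign a sign to each leaf. The MDP $\mathcal M_{\pi,\xi}$ arises from $\mathcal H$ by multiplying $H(t\cdot i)$ by $1+\eta\xi(t)\varphi_{t\cdot i}$, for every leaf $t$ that follows $\pi$ and every input $i$. Executing $\pi$ shows that $D_{h+1}\ge\eta p$. Hence

$$d_\lambda(\mathcal H,\mathcal M_{\pi,\xi})\ge\lambda^{h+1}\eta p.\tag{2}$$

**Lemma 5.** *Let $\pi$ be a random scheduler and let the signs $\xi(t)$ be independent and uniform. If a $g$-random tester performs at most $\beta^h$ tests, its transcript distributions on $\mathcal H$ and on the random MDP $\mathcal M_{\pi,\xi}$ have total variation distance less than $1/10$.*

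*Proof.* By adding empty tests, we may assume that there are exactly $N=\lfloor\beta^h\rfloor$ tests. All probabilities below refer to the SUL $\mathcal H$. A test *visits* a node if its trace begins with that node. Each step produces a prescribed input and output with conditional probability at most $1/\nu$. Given the earlier tests, a test therefore visits a prescribed node of length $j$ with probability at most $\nu^{-j}$.

*Step 1: The likelihood ratio.* Put $X_s=\varphi_{t\cdot i}(o)$ if test $s$ visits the leaf $t$ and continues with $i\cdot o$. Put $X_s=0$ if it has no step $h+1$. Let $\mathcal G_s$ be the information in the first $s-1$ tests and the first $h$ steps of test $s$. Then $|X_s|\le1$ and $\mathbb E[X_s\mid\mathcal G_s]=0$.

After any number of tests, define for leaves $t$ and for the other nodes $v$

$$
Z_t^\pm=\prod_{s\text{ visited }t}(1\pm\eta X_s),\qquad Z_t=\frac{Z_t^++Z_t^-}2,\qquad
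U_{v,i}=\prod_oZ_{v\cdot i\cdot o},\qquad Z_v=\frac1k\sum_iU_{v,i}.
$$

The product over $o$ ranges over the at most $m$ possible outputs. Initially, all these quantities equal $1$.

For fixed $\pi$ and $\xi$, the likelihood ratio of the transcript is the product of $Z_t^{\xi(t)}$ over the leaves that follow $\pi$, because the tester's own choices cancel. The values of $\pi$ and $\xi$ are independent. Averaging over them shows that the likelihood ratio of the mixture is $Z_{\rm root}$, the value at the empty trace.

Suppose that test $s$ visits a leaf $t=i_1o_1\cdots i_ho_h$ that has had $n$ earlier visits. Then $Z_t$ is multiplied by $1+\eta BX_s$, where

$$B=\frac{Z_t^+-Z_t^-}{Z_t^++Z_t^-}=\tanh\Bigl(\sum_{r<s,\ r\text{ visited }t}\operatorname{artanh}(\eta X_r)\Bigr),\qquad|B|\le2\eta n .$$

Let $t_l$ be the prefix of $t$ of length $l$. By induction from the leaf towards the root, the value at $v=t_j$ changes by

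$$
Z_v\,\omega_v\,\eta BX_s,\qquad\text{where }\ \omega_v=\prod_{l=j}^{h-1}\frac{U_{t_l,i_{l+1}}}{\sum_iU_{t_l,i}}.\tag{3}
$$

Here $Z_v$, $\omega_v$ and $B$ are evaluated before the test. No other node changes. Since $B=0$ for $n=0$, only *repeats*, that is, visits to previously visited leaves, change any $Z_v$.

*Step 2: Counting repeats.* Let $n_v$ be the number of visits to $v$, and let $r_v$ be the number of repeats at leaves with prefix $v$. By Fact 2(1) and a union bound, except with probability $1/100$, every node $v$ of every length $j$ satisfies

$$n_v\le2N\nu^{-j}+\Lambda.\tag{4}$$

As $N\le\nu^h$, each leaf then has at most $3\Lambda$ visits.

At most $n_v$ leaves below $v$ have been visited at any time. While (4) holds for $v$, the next test thus makes a repeat below $v$ with probability at most $u=(2N\nu^{-j}+\Lambda)\nu^{-h}$. The definition of $\beta$ gives

$$N^2\nu^{-h-j}\le\Bigl(\frac{\beta^2}\nu\Bigr)^{h-j}\Bigl(\frac\beta\nu\Bigr)^{2j}\le k^{2(h-j)},$$

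so $Nu\le2k^{2(h-j)}+\Lambda$. We apply Fact 2(1) to the repeats below $v$ that are made while (4) holds for $v$. Except with a further probability $1/100$, all nodes satisfy

$$r_v\le4k^{2(h-j)}+3\Lambda\le7\Lambda k^{2(h-j)}.\tag{5}$$

*Step 3: All ratios stay close to one.* Call test $s$ *regular* if the following three conditions hold:

- all earlier tests are regular;
- $|Z_v-1|\le\rho$ for all nodes before the test;
- the counts including test $s$ satisfy (4) and (5) for all nodes.

Regularity of test $s$ is determined by $\mathcal G_s$.

Before a regular test, $|\ln U_{v,i}|\le2m\rho=1/(10h)$. Every factor of $\omega_v$ is then at most $e^{1/(5h)}/k$, and so $\omega_v\le e^{1/5}k^{j-h}$. The increment (3) is therefore at most

$$(1+\rho)\,e^{1/5}k^{j-h}\cdot\eta\cdot6\eta\Lambda\le8\eta^2\Lambda k^{j-h}$$

in absolute value. It is zero unless the test is a repeat below $v$.

For each $v$, the increments from regular tests form a martingale, since the coefficient of $X_s$ in (3) is determined by $\mathcal G_s$. By (5), the squares of their bounds sum to at most

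$$V=7\Lambda k^{2(h-j)}\cdot64\eta^4\Lambda^2k^{2(j-h)}=448\eta^4\Lambda^3\le\frac{\rho^2}{2\Lambda}.$$

By Fact 2(2) and a union bound, none of these martingales ever moves by more than $\rho$, except with probability $2/100$.

Outside the three exceptional events, induction on $s$ shows that every test is regular and that $|Z_{\rm root}-1|\le\rho$ at the end. The total variation distance is thus

$$\mathbb E(1-Z_{\rm root})_+\le\rho+\tfrac4{100}<\tfrac1{10}.\qquad∎$$

*Proof of Theorem 2.* If $\mu=1$, then $b(\mu)=k$ and Lemma 4 suffices. Otherwise, choose the largest $h$ for which the right-hand side of (2) exceeds $\varepsilon$. Then $\lambda^h=\Theta(\varepsilon\ln^{3/2}(1/\varepsilon))$. By Lemma 5, a $g$-random $\varepsilon$-tester has cost greater than

$$\beta^h=\tilde\Omega\bigl(\varepsilon^{-\ln\beta/\ln(1/\lambda)}\bigr).$$

Together with Lemma 4 and $b(g\mu)=\max\{k,\beta\}$, this proves Part 2. Part 1 is the case $g=1$. None of the constructions increases the branching degree. ∎

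## 5 Learning MDPs with Reliable Stopping

We now turn from checking a given hypothesis to deciding when learning may end.

**Definition 3 (PAC Learner).** An *$\varepsilon$-learner* is given only the alphabets, $\lambda$ and $\varepsilon$. On every SUL $\mathcal M$, with probability at least $0.9$, it halts with a hypothesis at distance at most $\varepsilon$ from $\mathcal M$. It *stops within $N$ tests on $\mathcal M$* if it halts after at most $N$ tests with probability at least $0.9$.

**Theorem 3 (Optimal Stopping).** *In the following bounds, $m$ and $\mu$ are the parameters of $\mathcal M$, and the constants may depend on $\mathcal M$.*

1. *There is an $\varepsilon$-learner that stops within $\tilde O(\varepsilon^{-\kappa(m)})$ tests on every $\mathcal M$.*
2. *If an $\varepsilon$-learner stops within $N$ tests on $\mathcal M$ and $m\ge2$, then $N=\tilde\Omega(\varepsilon^{-\kappa(\mu)})$. If the learner is $g$-random and $\mu>1$, then $N=\tilde\Omega(\varepsilon^{-\kappa(g\mu)})$.*

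*Proof of Part 2.* Run the learner for at most $N$ tests, and accept if it returns a hypothesis within $\varepsilon$ of $\mathcal M$. On $\mathcal M$, this accepts with probability at least $0.8$. On an SUL more than $2\varepsilon$ away from $\mathcal M$, it accepts only if the learner errs, which has probability at most $0.1$. We have obtained a $2\varepsilon$-tester for $\mathcal M$, and Theorem 2 applies. ∎

**Learning Algorithm.** The learner for Part 1 proceeds in rounds $s=1,2,\dots$. In round $s$, it sets $h_s=\lceil\sqrt s\,\rceil$ and performs $2^s$ tests of length $2h_s+1$ with uniform inputs. Let $\widehat M(t\cdot i)$ be the empirical distribution of the outputs seen after $t\cdot i$ in these tests. It is undefined if there are none.

Two observed traces $t,t'$ of length at most $h_s$ are *compatible* if they meet two conditions:

- they end in the same output, where the empty trace ends in the initial output;
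- for every trace $u$ of length at most $h_s$ and every input $i$, the distributions $\widehat M(t\cdot u\cdot i)$ and $\widehat M(t'\cdot u\cdot i)$ are both undefined or differ by at most $2^{-s/4}$ in each coordinate.

The states of the hypothesis $\mathcal H_s$ are the compatibility classes, labelled by their last outputs. The class of the empty trace is initial. In each class, we choose a shortest trace $r$. On input $i$, the class moves to the class of $r\cdot i\cdot o$ with probability $\widehat M(r\cdot i)(o)$. We keep the reachable part.

If compatibility is not transitive or this construction is undefined, the learner skips to the next round. Otherwise, it runs the tester of Theorem 1 on $\mathcal H_s$, with fresh tests and $\gamma_s=2^{-s}/20$. It returns $\mathcal H_s$ if the tester accepts.

*Proof of Part 1.* The probability of ever accepting a hypothesis at distance greater than $\varepsilon$ is at most $\sum_s\gamma_s=1/20$. Every distribution in $\mathcal H_s$ is sampled from a single distribution of $\mathcal M$, so $\mathcal H_s$ has branching degree at most $m$. Round $s$ therefore takes at most $2^s+s^{O(1)}\tilde O(\varepsilon^{-\kappa(m)})$ tests. It remains to find a round that is likely to accept.

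Call two observable traces *equivalent* if they end in the same output and $\mathcal M$ has the same output distributions after all their continuations. There are finitely many equivalence classes. For large $s$, each class contains a trace shorter than $h_s$. Moreover, any two classes with the same last output are separated by a continuation of length at most $h_s$, with a gap that does not depend on $s$.

There are $2^{O(\sqrt s)}$ observable traces of length at most $2h_s+1$, and each is produced by a test with probability $2^{-O(\sqrt s)}$. Each shortest trace of a class is produced with probability bounded below independently of $s$. By the Chernoff and Hoeffding bounds, the following hold for all large $s$ with probability at least $1-2^{-s}$:

- all these traces are seen, and all empirical probabilities have error at most $2^{-s/3}$;
- after the shortest traces of the classes, the errors are $O(\sqrt{s2^{-s}})$.

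On this event, compatibility coincides with equivalence. So $\mathcal H_s$ has the same observable traces and branching degree as $\mathcal M$, and all their one-step $\chi^2$-divergences are at most some $x=O(s2^{-s})$. Summing $P_M(t)^2/P_{H_s}(t)$ one step at a time gives

$$\chi^2\bigl(P_M^{\sigma,h},P_{H_s}^{\sigma,h}\bigr)\le(1+x)^h-1\le2hx\qquad\text{whenever }hx\le1 .$$

This is at most $\tau$ for all $h\le h^*$ once $2^s\ge C\varepsilon^{-\kappa(m)}\ln^4(1/\varepsilon)$, for a constant $C$ depending on $\mathcal M$. Each such round accepts with probability at least $1-2^{1-s}$. The learner thus halts almost surely, and with probability at least $0.9$ it halts by the first such round. Summing the costs up to that round proves the bound. ∎

## 6 Examples

The faulty coffee machine in [16] has $k=2$ and $m=2$. At the discount factor $\lambda=0.9$ used in that paper, Corollary 1 and Theorem 3 give it the exact exponent $\ln2/\ln(10/9)\approx6.58$. This applies to $L^*_{\mathrm{MDP}}$ with any parameters and any stopping rule that makes it an $\varepsilon$-learner. Its three states can be estimated to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2})$ tests. Nearly all of the cost lies in excluding further states.

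An *$m$-sided die* has $m$ states with distinct labels and moves to a uniformly random state on every input. It has $\mu=m$, so it is a hardest hypothesis of branching degree $m$. Table 1 lists its exact exponents for equivalence testing.

**Table 1.** Exponents of $1/\varepsilon$ for testing an $m$-sided die with $\lambda=0.9$.

| $k$ | $m$ | base $b(m)$ | optimal testing, $\kappa(m)$ | uniform inputs, $\kappa(km)$ |
|---|---|---|---|---|
| 2 | 2 | $k$ | 6.58 | 13.16 |
| 4 | 3 | $k$ | 13.16 | 23.58 |
| 2 | 3 | $m$ | 10.43 | 15.08 |
| 2 | 9 | $k\sqrt m$ | 17.01 | 20.30 |

We have $b(km)>b(m)$ for all $k,m\ge2$. Uniform inputs therefore lose a polynomial factor whenever $\kappa(km)>2$. For $m=k$ and $k\lambda^2\ge1$, they square the cost. Under the same conditions, every constant $p_{\rm rand}>0$ already increases the exponent, because it gives $g>1$.

## 7 Related Work

The closest work is that of Tappler et al. [16], from which we take the model, the testing interface and the distance. Neither it nor the analysis of the passive algorithm IoAlergia [12] gives finite-sample bounds. Shijubo et al. [15] use active MDP learning for black-box checking. PAC bounds are known for probabilistic deterministic automata [7] and for regular decision processes [14], but they depend on parameters such as the number of states and their distinguishability. Theorem 1 has no such dependence, and in Theorem 3 it affects only the constant. The combination lock in Lemma 4 is the classical obstacle in conformance testing [18].

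Without inputs, our problem is a form of identity testing for distributions. Paninski [13] proved the square-root lower bound with random signs, an idea that Lemma 5 builds on. Instance-optimal bounds are given in [17] and, recently, in [20]. Wolfer and Kontorovich [19] treat ergodic Markov chains with visible states. Collision tests and random perturbations are also used in [21], for auditing models with limited access to a controller. We use the tester of Daskalakis et al. [8] as a subroutine. Learning in $\chi^2$-divergence and then testing tolerantly, as in Sect. 5, is due to Acharya et al. [1].

Several further ideas are borrowed. Kearns et al. [10] exploit that a random trajectory follows a given policy with probability $k^{-h}$. The change of exponent at $k\lambda^2=1$ also occurs in open-loop planning [5]. Lemma 2 is a second-moment argument for percolation on trees in the manner of Lyons [11], and the division of effort among thresholds in Lemma 3 is Levin's strategy [9]. Arias-Castro et al. [3] study the detection of a hidden path in a tree whose nodes are all observed. In our setting, the hidden object is an entire scheduler, and the tester chooses half of each path while the system chooses the other half. We are not aware of earlier work that obtains the three regimes in (1), the adaptive lower bound of Lemma 5, or the separation between repeated and fresh randomness.

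## 8 Conclusion

We determined the worst-case cost of equivalence queries and of reliable stopping for deterministic MDPs of unknown size, up to logarithmic factors. It is governed by the base $\max\{k,\min\{m,k\sqrt m\}\}$. Adaptivity between tests cannot improve this base, but reusing random choices across tests is necessary to attain it.

Our bounds match for each individual model covered by Corollary 1. For models with $m>k$ and unequal transition probabilities, we have only placed the exponent between $\kappa(\mu)$ and $\kappa(m)$, and its exact value remains open. We have also not optimised the logarithmic factors or the dependence on $\lambda$ as it approaches $1$.

## References

1. Acharya, J., Daskalakis, C., Kamath, G.: Optimal testing for properties of distributions. In: NIPS (2015)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
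3. Arias-Castro, E., Candès, E.J., Helgason, H., Zeitouni, O.: Searching for a trail of evidence in a maze. Ann. Statist. 36(4) (2008)
4. Bacci, G., Bacci, G., Larsen, K.G., Mardare, R.: Computing behavioral distances, compositionally. In: MFCS (2013)
5. Bubeck, S., Munos, R.: Open loop optimistic planning. In: COLT (2010)
6. Chow, T.S.: Testing software design modeled by finite-state machines. IEEE Trans. Softw. Eng. 4(3) (1978)
7. Clark, A., Thollard, F.: PAC-learnability of probabilistic deterministic finite state automata. J. Mach. Learn. Res. 5 (2004)
8. Daskalakis, C., Kamath, G., Wright, J.: Which distribution distances are sublinearly testable? In: SODA (2018). arXiv:1708.00002
9. Goldreich, O.: Introduction to Property Testing. Cambridge University Press (2017)
10. Kearns, M., Mansour, Y., Ng, A.Y.: Approximate planning in large POMDPs via reusable trajectories. In: NIPS (1999)
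11. Lyons, R.: Random walks, capacity and percolation on trees. Ann. Probab. 20(4) (1992)
12. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning deterministic probabilistic automata from a model checking perspective. Mach. Learn. 105(2) (2016)
13. Paninski, L.: A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory 54(10) (2008)
14. Ronca, A., De Giacomo, G.: Efficient PAC reinforcement learning in regular decision processes. In: IJCAI (2021). arXiv:2105.06784
15. Shijubo, J., Waga, M., Suenaga, K.: Probabilistic black-box checking via active MDP learning. arXiv:2308.07930 (2023)
16. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: $L^*$-based learning of Markov decision processes (extended version). arXiv:1906.12239 (2019)
17. Valiant, G., Valiant, P.: An automatic inequality prover and instance optimal identity testing. SIAM J. Comput. 46(1) (2017)
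18. Vasilevskii, M.P.: Failure diagnosis of automata. Cybernetics 9(4) (1973)
19. Wolfer, G., Kontorovich, A.: Minimax testing of identity to a reference ergodic Markov chain. arXiv:1902.00080 (2019)
20. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951 (2026)
21. Auditing world models with limited controller access. arXiv:2612.45978
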